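# The Optimal Exponent of the Log(λ) Correction for Selection-Based Algorithms on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel evolution strategies can reach a speed-up logarithmic in the population size $\lambda$, but the factor in front of the logarithm is less well understood. In dimension $N$, the log(λ)-correction of Teytaud and Teytaud aims at a convergence ratio $\frac1N\log\lambda$. The VC-dimension bound for selection-based algorithms on the sphere function is $(1+\frac1N)\log\lambda$. We determine the right factor for selection-based $(\mu,\lambda)$ algorithms on the sphere. For fixed $N\ge2$ and $\mu\le\lambda/2$, the best convergence ratio is $\frac1N\log(\lambda/\mu)+\log\mu$, up to an additive term $O(\sqrt{\log 2\mu})$ which does not depend on $\lambda$. The upper bound rests on a geometric theorem: few cells of an order-$\mu$ Voronoi diagram cover most of any convex body. Consequently the exponent $1/N$ of the correction is optimal for bounded $\mu$, whereas the optimal exponent is $1$ for $\mu=\lambda/4$. The latter is reached by plain averaging of the selected points, with a fixed set of mutations and a known initial box.

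## 1 Introduction

With many processors, an evolution strategy (ES) can evaluate a large population at once, and should then reduce its step-size quickly. Teytaud and Teytaud [1] observed that the classical adaptation rules reduce it by a bounded factor only. They proposed the log(λ)-correction
$$\sigma\leftarrow\sigma/\max\big(1,(\zeta\lambda)^{1/N}\big),\tag{1}$$
where $N$ is the dimension and $\zeta$ is a parameter. Here we ask how far the exponent $1/N$ can be raised. We answer this on the sphere function for selection-based algorithms, which learn which $\mu$ offspring are the best but not how they are ranked. The variants of EMNA and CMSA considered in [1] are of this kind.

Section 2 gives the framework and the known bounds. Section 3 states the geometric theorem. Section 4 deduces a limit on the speed of every selection-based algorithm. Section 5 gives algorithms which match this limit up to lower-order terms when $\mu\le\lambda/2$. Section 6 sums up. All proofs are in the Appendix.

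## 2 Complexity bounds for selection-based algorithms

Let $N\ge2$. The fitness is the sphere function $x\mapsto\|x-\theta\|^2$ on $\mathbb R^N$, with an unknown optimum $\theta\in[0,1]^N$. At iteration $n$, a *selection-based* (SB) $(\mu,\lambda)$ algorithm does the following:

- it generates $\lambda$ points of $\mathbb R^N$, as any measurable function of a random seed and of the previous answers;
- it receives the set $S(\theta)$ of the indices of the $\mu$ best points, ties being broken by index;
- it outputs an estimate $\hat x_n$ of $\theta$.

Let $n_\epsilon$ be the least $n$ such that, for every $\theta$, $\|\hat x_n-\theta\|\le\epsilon$ with probability at least $\frac12$. Following [1, 3], we measure speed by the convergence ratio
$$CR=\limsup_{\epsilon\to0}\frac{\log(1/\epsilon)}{n_\epsilon}.$$
We write $CR^*(\mu,\lambda)$ for its supremum over all SB-$(\mu,\lambda)$ algorithms, and we set
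$$\Phi(\mu,\lambda)=\frac1N\log\frac\lambda\mu+\log\mu .$$
Logarithms are natural. The letter $C$ denotes positive constants which depend only on $N$ and may change from line to line.

| Result | Convergence ratio |
|---|---|
| Upper bound by VC-dimension [3] | $(1+\frac1N)\log\lambda$ |
| Upper bound for $N=2$, from [4] | $\Phi+O(1)$ |
| Target of Eq. 1 [1] | $\frac1N\log\lambda+O(1)$ |
| Averaging independent uniform points [7] | $\frac1N\log\frac\lambda\mu+\frac12\log\mu+O(1)$ |
| Upper bound, Theorem 2 | $\Phi+C\sqrt{\log2\mu}$ |
| Algorithms for $\mu\le\lambda/2$, Section 5 | $\Phi-C$ |

**Table 1.** Selection-based algorithms on the sphere, for fixed $N$. The fourth row is the logarithmic gain in root mean square error over a single iteration, for $\mu/\lambda$ below a constant.

The speculative parallelization of [1] shows that the order $\log\lambda$ is attainable. For a fixed underlying algorithm, however, its convergence ratio is at most $\frac1N\log\lambda+O(1)$, a factor $N+1$ below the first row. Logarithmic growth was also observed numerically for Gaussian mutations in [8].

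The known upper bounds use the branching factor $K$, the number of possible answers at one iteration, through the inequality $CR\le\frac1N\log K$ [2, 3]. On the sphere, the answers are the cells of the order-$\mu$ Voronoi diagram of the population. In the plane there are $O(\mu\lambda)$ cells [4], which settles the upper bound for $N=2$.

For $N\ge3$, counting the cells is a case of the $k$-set problem in $\mathbb R^{N+1}$. For $\mu$ proportional to $\lambda$, the bounds in the literature exceed $\lambda^N$ by a power of $\lambda$. For $N=3$, for example, [5] and [6] together give $O(\lambda^{7/2-c})$ for some $c>0$.

Moreover, even an exact count of the cells cannot give $\Phi$ for all $\mu$. Take $N=3$ and $\mu=2$. Place $\lambda/2$ distinct points of the form $(a,0,0)$ and $\lambda/2$ of the form $(0,b,1)$. For each pair $(a,b)$ there is a sphere tangent to the two lines at these two points. There are thus at least $\lambda^2/4$ cells, whereas $N\Phi=\log\lambda+O(1)$.

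## 3 Few branches carry most of the probability

We therefore count only the answers which are likely. The set of optima compatible with the past answers is convex, but its shape is under the control of the algorithm. We need a bound which is uniform over all shapes.

**Theorem 1. (Effective branching factor.)** *Let $P\subset\mathbb R^N$ be a bounded convex set of positive volume, and let $\theta$ be uniform in $P$. Consider any $\lambda$ points of $\mathbb R^N$, any $1\le\mu\le\lambda$ and any $0<\eta\le\frac12$. There is a family of at most*
$$\lambda\,\mu^{N-1}\,e^{C\sqrt{\log2\mu}}\,\eta^{-C}$$
*sets which contains $S(\theta)$ with probability at least $1-\eta$.*

A sphere is determined by $N+1$ points, which explains the exponent in [3]. The proof saves one of these points. Let $p$ be the $\mu$-th best point. When $\theta$ moves away from $p$ along a ray, the rank of $p$ can only increase. We show that for a typical $\theta$ it increases fast enough at every scale. We then describe $\theta$ by $p$ and by at most $N-1$ records, each with about $\lambda$ possible values. The records confine $\theta$ to a neighbourhood of the ray, and the condition that $p$ has rank exactly $\mu$ replaces the last record. This gives about $\lambda^N$ sets, and a localization argument gives the dependency on $\mu$.

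Several ingredients are classical. Monotonicity along rays is the star-shapedness property of Brillouin zones [9], and projection from one of the points is used in [5]. We use ε-nets [10] and bases of maximal determinant (Auerbach bases). The localization is in the spirit of shallow cuttings [11].

## 4 Large populations don't reach the VC-dimension bound

Applying Theorem 1 at each iteration gives the main result.

**Theorem 2. (Limit on the speed-up.)** *For $N\ge2$ and $1\le\mu\le\lambda$, every SB-$(\mu,\lambda)$ algorithm on the sphere function satisfies*
$$CR\le\frac1N\log\frac\lambda\mu+\log\mu+C\sqrt{\log2\mu}.$$
*In particular, $CR\le\log\lambda+C\sqrt{\log2\lambda}$ for every $\mu$.*

**Remark.** Nothing is assumed about the mutations, the recombination, the adaptation of the step-size or covariance, or the memory. An elitist SB-$(\mu+\lambda)$-ES selects $\mu$ points among $\mu+\lambda$. It thus obeys the same bound with $\mu+\lambda$ in place of $\lambda$.

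## 5 The log(λ) correction with the optimal exponent

### 5.1 The correction for intermediate recombination

Assume $16N<\mu\le\lambda/2$, and set
$$m=\lfloor\mu/(2N)\rfloor,\qquad b=\mu/(\mu-2).$$
With $e_1,\dots,e_N$ the standard basis, fix the following $\lambda$ mutation vectors:

- the $4Nm$ vectors $\pm b^ke_j$, for $1\le k\le2m$ and $1\le j\le N$;
- $\mu-2Nm$ copies of $0$;
- $\lambda-\mu-2Nm$ copies of $5e_1$, which only fill up the population.

The offspring are the points $\hat x_n+\sigma_nu$, where $u$ runs through these vectors. The new parent $\hat x_{n+1}$ is the unweighted mean of the $\mu$ best offspring, and
$$\sigma_{n+1}=\sigma_n\cdot16N/\mu.$$
Initially, $\hat x_0$ is the center of $[0,1]^N$ and $\sigma_0=2N$.

**Proposition 1.** *On the sphere function, this $(\mu/\mu,\lambda)$-ES satisfies $\|\hat x_n-\theta\|_\infty\le\frac12(16N/\mu)^n$ for all $n$ and all $\theta\in[0,1]^N$. Hence $CR\ge\log(\mu/(16N))$.*

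For $\mu=\lambda/4$ the rule is $\sigma\leftarrow\sigma/(\zeta\lambda)$ with $\zeta=1/(64N)$. This is Eq. 1 with exponent $1$. The geometric spacing is chosen so that each coordinate of the mean is exactly the midpoint of the selected segment on the corresponding axis. The error after one iteration is then $O(1/\lambda)$, against $\Theta(1/\sqrt\lambda)$ for the independent sampling of [7].

### 5.2 The correction for other selection ratios

For smaller $\mu$, we place the offspring on the edges of a grid and compute the midpoints directly.

**Proposition 2.** *For $1\le\mu\le\lambda/2$, there is a deterministic SB-$(\mu,\lambda)$ algorithm on the sphere function which maintains a cube containing $\theta$, and divides its side by at least $e^{\Phi(\mu,\lambda)-C}$ at each iteration.*

Fix $N$, and let $\mu$ be a function of $\lambda$. We call an exponent $\alpha$ *attainable* if, for some $\zeta>0$ and all large $\lambda$, some SB-$(\mu,\lambda)$ algorithm has $CR\ge\alpha\log(\zeta\lambda)$. This is necessary if the error is to keep pace with a step-size divided by $(\zeta\lambda)^\alpha$ at each iteration.

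**Corollary.** *On the sphere function:*

1. *For $1\le\mu\le\lambda/2$, we have $-C\le CR^*(\mu,\lambda)-\Phi(\mu,\lambda)\le C\sqrt{\log2\mu}$.*
2. *If $\mu=\Theta(\lambda^\gamma)$ with $0\le\gamma\le1$ and $\mu\le\lambda/2$, the largest attainable exponent is $\gamma+(1-\gamma)/N$.*
3. *As $\lambda/N\to\infty$, $\max_\mu CR^*(\mu,\lambda)=(1+o(1))\log(\lambda/N)$, uniformly in $N\ge2$.*

## 6 Conclusion

We have obtained two results on selection-based algorithms for the sphere function. First, the factor $1+\frac1N$ of the VC-dimension bound can be replaced asymptotically by $1$, and the dependency on $\mu\le\lambda/2$ is determined up to a term independent of $\lambda$. Second, the exponent of the log(λ)-correction cannot be improved when $\mu$ is bounded. When $\mu=\lambda/4$ it can be multiplied by $N$, and by no more, and intermediate recombination is enough for this.

Our algorithms use designed mutations and exploit the geometry of the sphere. We do not claim that the larger exponent is safe with Gaussian mutations or on other functions. Algorithms which use the full ranking, such as CMA-ES, are not covered by Theorem 2. We do not know whether the term $\sqrt{\log2\mu}$ is necessary for $N\ge3$.

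## Appendix: Proofs

We use two standard facts.

- (John's theorem.) Every convex body in $\mathbb R^N$ has an affine image which contains the unit ball and lies in the concentric ball of radius $N$.
- For fixed $d$, any $k$ affine functions on $\mathbb R^d$ have $O(k^d)$ sign patterns.

Until the end of A.2 the points are distinct, and we identify them with their indices. Let $r_p(x)$ be the number of points strictly closer to $x$ than the point $p$ is. We ignore the null set of those $x$ for which two distances coincide. For every other $x$, the numbers $r_p(x)$ take each of the values $0,\dots,\lambda-1$ exactly once.

In Theorem 1 and Proposition 3, it is enough to obtain a failure probability $C\eta$, since $\eta$ can then be replaced by $\eta/C$.

### A.1 A bound independent of μ

**Proposition 3.** *In the setting of Theorem 1, with $\lambda\ge2$ distinct points, there is a family of at most $\lambda^Ne^{C\sqrt{\log\lambda}}\eta^{-C}$ sets which contains $S(\theta)$ with probability at least $1-\eta$.*

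The bisectors of the pairs of points cut the space into at most $C\lambda^{2N}$ regions. This proves the claim if $\eta<1/\lambda$, so we assume $\eta\ge1/\lambda$.

**Coordinates.** For $q\ne p$, the point $q$ is strictly closer to $x$ than $p$ if and only if $a_{pq}(x-p)>1$, where $a_{pq}$ is the linear form $v\mapsto2\langle q-p,v\rangle/\|q-p\|^2$. We apply an affine change of coordinates, carrying along the points, the forms $a_{pq}$ and the functions $r_p$. By John's theorem, we may assume that $P\subset Q=[-1,1]^N$ and $\operatorname{vol}P\ge1/C$.

Given $p$, write $x=p+y/z$ with $\|y\|_\infty=1$ and $z>0$. The volume element is $z^{-N-1}\,dz\,dy$, where $dy$ is the surface measure on $\partial Q$. In these coordinates,
$$r_p(y,z)=\#\{q\ne p:\ a_{pq}(y)>z\},$$
which is non-increasing in $z$.

We split the values of $z$ into *bands*, defined by $1/z\in[2^{-k},2^{-k+1})$ or by $1/z\in[k,k+1)$, for integers $k\ge1$. A *segment* is obtained by fixing $p$, $y$ and a band. On a segment, the density $z^{-N-1}$ varies by a factor at most $2^{N+1}$. A segment which meets $Q$ lies in $2Q$.

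For a given segment and an integer $j\ge1$, let $I_j$ be the interval of those $z$ in the band for which $|r_p(y,z)-(\mu-1)|<j$. Let $\ell_j$ be its length.

The *pivot* of $\theta$ is the point $p$ with $r_p(\theta)=\mu-1$. We attach to $\theta$ its coordinates $(y,z)$ and its segment with respect to the pivot, so that $z\in I_1$. We also set $h_q=a_{pq}(y)-z$. Then
$$S(\theta)=\{p\}\cup\{q:h_q>0\}.$$

**Good optima.** Let $L=\log(2\lambda)/\eta$. We call $\theta\in P$ *good* if the following hold:

(a) $\ell_j\le Lj\ell_1$ for every power of two $j$ with $1\le j<2\lambda$;

(b) $\ell_1>0$, and $z$ is at distance at least $\ell_1/L$ from both ends of $I_1$;

(c) $\|\theta-p\|_\infty\ge\lambda^{-2}$ for every point $p$;

(d) $|a_{pq}(\theta-p)-1|\ge\lambda^{-3}\max_{x\in Q}|a_{pq}(x-p)-1|$ for all $p\ne q$.

**Lemma 1.** *$\theta$ is good with probability at least $1-C\eta$.*

*Proof.* It suffices to bound the volume of the points of $Q$ at which each condition fails.

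Fix $j$. On a segment with $\ell_j>Lj\ell_1$, the measure of $I_1$ for the density $z^{-N-1}$ is at most $2^{N+1}/(Lj)$ times that of $I_j$. Integrate over $y$ and sum over the bands and over $p$, keeping only such segments which meet $Q$. The volume where (a) fails for this $j$ is at most
$$\frac{2^{N+1}}{Lj}\sum_p\operatorname{vol}\{x\in2Q:|r_p(x)-(\mu-1)|<j\}\le\frac{2^{N+1}}{Lj}(2j-1)\operatorname{vol}(2Q)\le\frac CL .$$
There are at most $C\log\lambda$ values of $j$, so (a) fails on a volume at most $C\eta$.

Condition (b) removes a fraction $2/L$ of the length of each $I_1$, hence a volume at most $C/L$. Condition (c) removes a volume at most $C\lambda^{1-2N}$.

For (d), let $g$ be one of the affine functions involved and let $M=\max_Q|g|$. If $|g|<\lambda^{-3}M$ somewhere in $Q$, then $g$ varies by at least $M/2$ on $Q$. Some partial derivative of $g$ is then at least $M/(4N)$ in absolute value, so $\{|g|<\lambda^{-3}M\}$ has volume at most $C\lambda^{-3}$ in $Q$. Summing over the pairs gives $C/\lambda\le C\eta$. ∎

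For a good $\theta$, let $\tau$ be the power of two (with exponent in $\mathbb Z$) such that $\tau\le\ell_1/L<2\tau$. Let $A=4L^2$, and note that $\log A\le C\log\lambda$.

The function $r_p(y,\cdot)$ jumps at each $a_{pq}(y)$ and is constant on $I_1$. Hence (b) gives
$$|h_q|\ge\tau\quad\text{for all }q\ne p.\tag{2}$$
By (a), $\ell_j\le2Lj\ell_1\le Aj\tau$ for all $1\le j\le\lambda$. Since $I_\lambda$ is the whole band, the length $W$ of the band satisfies
$$\tau\le W\le A\lambda\tau.\tag{3}$$
Let $t\ge0$ be such that $z-t$ is in the band. Then $z$ and $z-t$ both lie in $I_j$ for $j=r_p(y,z-t)-\mu+2$. Therefore $t\le Aj\tau$, that is,
$$r_p(y,z-t)\ge\mu-2+\frac t{A\tau}.\tag{4}$$

**Nets.** For $0\le i\le i_{\max}=\lceil\log_2(A\lambda)\rceil$, set $J_i=2^i/(8A)$. Note that $J_i\le\lambda/4$.

**Lemma 2.** *For each $p$ and $i$, there is a set $E_{p,i}$ of at most $C(\lambda/J_i)\log\lambda$ points, all different from $p$, with the following property. It meets every set of the form*
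$$\{q\ne p:\ 16|a_{pq}(v)|>|a_{pq}(y)-z|+s\},\qquad v,y\in\mathbb R^N,\ z,s\in\mathbb R,$$
*which has at least $J_i$ elements.*

*Proof.* Such a set is determined by the signs of the $4(\lambda-1)$ linear forms $\pm16a_{pq}(v)\pm(a_{pq}(y)-z)-s$ in the variables $(v,y,z,s)$. The number $R$ of such sets is thus at most $C\lambda^{2N+2}$. Draw $\lceil(\lambda/J_i)\log2R\rceil$ points $q\ne p$ independently and uniformly. A given set with at least $J_i$ elements is missed with probability at most $1/(2R)$. Some draw therefore meets all of them. ∎

These nets are fixed once and for all, independently of $\theta$.

**The code of a good optimum.** Set
$$\beta=\frac1{\sqrt{\log2\lambda}}<1,\qquad\kappa=32N,\qquad T=(2\kappa)^{1/\beta},$$
$$\omega_i=2^{(1+\beta)i},\qquad M_i=\lceil\kappa\omega_i(T+2)\rceil+2.$$
Let $\theta$ be good. Choose a facet of $Q$ containing $y$, and let $V$ be the linear hyperplane parallel to it.

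For each $i\le i_{\max}$ and each $q\in E_{p,i}$, let $D_{i,q}$ be the power of two such that
$$D_{i,q}/2<|h_q|+2^i\tau\le D_{i,q},$$
and define the linear form $\varphi_{i,q}=\omega_i\,a_{pq}/D_{i,q}$.

Among the restrictions of these forms to $V$, choose a basis of their span whose determinant is maximal in absolute value. Let $\mathcal B$ be the set of the corresponding pairs $(k,q)$; it has at most $N-1$ elements. By Cramer's rule, every restriction has coefficients in $[-1,1]$ in this basis. Hence, for all $i$ and all $q\in E_{p,i}$,
$$|\varphi_{i,q}(v)|\le\sum_{(k,q')\in\mathcal B}|\varphi_{k,q'}(v)|\qquad\text{for all }v\in V.\tag{5}$$

The *code* of $\theta$ consists of the pivot, the band, the facet, the number $\tau$, and one *record* for each $(k,q)\in\mathcal B$, namely
$$\big(k,\ q,\ D_{k,q},\ \lfloor\kappa\,\varphi_{k,q}(y)\rfloor\bmod M_k\big).$$

**Lemma 3.** *There are at most $\lambda^Ne^{C\sqrt{\log\lambda}}\eta^{-C}$ codes.*

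*Proof.* There are $\lambda$ pivots and $2N$ facets. Given $p$, the number $1/z=\|\theta-p\|_\infty$ lies in an interval of length $2$, and it is at least $\lambda^{-2}$ by (c). This leaves at most $C\log\lambda$ bands. Given the band, Eq. 3 leaves at most $C\log\lambda$ values of $\tau$.

Fix these data. We have $|h_q|=z\,|a_{pq}(\theta-p)-1|$. By (d), $|h_q|$ lies in an interval, determined by $p$, $q$ and the band, whose endpoints have ratio at most $2\lambda^3$. For given $(k,q)$ there are thus at most $C\log\lambda$ values of $D_{k,q}$. The number of possible records is at most
$$\sum_{k\le i_{\max}}C\frac\lambda{J_k}(\log\lambda)^2M_k\le C\lambda AT(\log\lambda)^2\sum_{k\le i_{\max}}2^{\beta k}\le C\lambda AT(2A\lambda)^\beta(\log\lambda)^3 .$$
Both $T$ and $\lambda^\beta$ are at most $e^{C\sqrt{\log\lambda}}$, and $A=4\eta^{-2}\log^22\lambda$. The last expression is therefore at most $\lambda e^{C\sqrt{\log\lambda}}\eta^{-C}$. A code contains at most $N-1$ records, which gives the claim. ∎

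**Lemma 4.** *Two good optima with the same code have the same selected set.*

*Proof.* Let $\theta$ and $\theta'$ have coordinates $(y,z)$ and $(y',z')$ with respect to their common pivot $p$. By symmetry, assume that $\Delta=z-z'\ge0$. Let $v=y'-y$, which lies in $V$. The quantities $h_q$ and $h'_q$ of the two optima satisfy
$$h'_q=h_q+a_{pq}(v)+\Delta.\tag{6}$$
Let $i\ge0$ be the least integer with $\Delta\le2^i\tau$, and set $s=2^i\tau$. By Eq. 3, $i\le i_{\max}$. The forms $\varphi$ below are those of $\theta$. The recorded ones are shared by $\theta'$.

*Step 1: every $(k,q)\in\mathcal B$ satisfies $|\varphi_{k,q}(v)|\le\omega_i/\kappa$.*

The recorded number $D_{k,q}$ bounds $|h_q|$, $|h'_q|$ and $2^k\tau$. Hence Eq. 6 gives
$$|\varphi_{k,q}(v)|\le\omega_k\Big(2+\frac\Delta{2^k\tau}\Big).$$

Suppose first that $\Delta\le T2^k\tau$. The integers $\lfloor\kappa\varphi_{k,q}(y)\rfloor$ and $\lfloor\kappa\varphi_{k,q}(y')\rfloor$ then differ by at most $\kappa\omega_k(T+2)+1<M_k$. They are congruent modulo $M_k$, so they are equal. Thus $|\varphi_{k,q}(v)|<1/\kappa\le\omega_i/\kappa$.

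Suppose now that $\Delta>T2^k\tau$. Then $2^{i-k}>T\ge2$, and
$$|\varphi_{k,q}(v)|\le2\omega_k2^{i-k}=2\omega_i2^{-\beta(i-k)}\le2\omega_iT^{-\beta}=\omega_i/\kappa .$$

*Step 2: few points are much affected by $v$.*

By Step 1 and Eq. 5, every $q\in E_{p,i}$ satisfies
$$|a_{pq}(v)|\le\frac N\kappa D_{i,q}\le\frac{|h_q|+s}{16}.$$
The set $F=\{q\ne p:16|a_{pq}(v)|>|h_q|+s\}$ therefore misses $E_{p,i}$. By Lemma 2, $|F|<J_i$. By Eq. 6,
$$h'_q\ge h_q-\frac{|h_q|+s}{16}+\Delta\qquad\text{for }q\notin F.\tag{7}$$

*Step 3: comparison of the selected sets.*

If $i=0$, then $J_0<1$ and $F$ is empty. By Eq. 2, $h_q>0$ implies $h_q\ge s$, and Eq. 7 then gives $h'_q>0$. So $S(\theta)\subset S(\theta')$. The two sets have $\mu$ elements, hence they are equal.

If $i\ge1$, then $\Delta>s/2$. By Eq. 7, every $q\notin F$ with $h_q>-s/4$ satisfies
$$h'_q>-\frac s4-\frac{5s}{64}+\frac s2>0 .$$
If $J_i\le1$, then $F$ is empty and we conclude as before.

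It remains to exclude $J_i>1$. The number $z-s/4$ lies between $z'$ and $z$, hence in the band. By Eq. 4,
$$\#\{q:h_q>-s/4\}=r_p(y,z-s/4)\ge\mu-2+\frac{2^i}{4A}=\mu-2+2J_i .$$
Removing the elements of $F$, we get $r_p(\theta')>\mu-2+J_i>\mu-1$. This is impossible, because $p$ is the pivot of $\theta'$. ∎

Proposition 3 follows from Lemmas 1, 3 and 4.

### A.2 Proof of Theorem 1

The case $\lambda=1$ is trivial. If $2\le\lambda<2\mu$, Proposition 3 gives the result. Assume $\lambda\ge2\mu$.

For each point $p$, let
$$U_p=\{x\in P:\mu\le r_p(x)<2\mu\},$$
and let $H_p\subset P$ be the convex hull of $U_p$. Almost every $x\in P$ lies in exactly $\mu$ of the sets $U_p$.

By Carathéodory's theorem, every $x\in H_p$ is a convex combination of $N+1$ elements of $U_p$. A point strictly closer than $p$ to $x$ is strictly closer than $p$ to one of these elements. Thus $r_p<2(N+1)\mu$ on $H_p$. Almost every $x$ therefore lies in at most $2(N+1)\mu$ of the sets $H_p$, and
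$$\sum_p\operatorname{vol}H_p\le2(N+1)\mu\operatorname{vol}P.\tag{8}$$

Fix $p$ with $\operatorname{vol}H_p>0$. The set $H_p$ contains at most $C\eta^{-N}$ parallelepipeds, with disjoint interiors, which cover all but a fraction $\eta$ of its volume. To see this, put $H_p$ in the position given by John's theorem. Then take the cubes of a grid of side $\eta/(2N^2)$ which meet $(1-\eta/N)H_p$.

Let $\Gamma$ be one of these parallelepipeds which meets $U_p$. Let $X_\Gamma$ consist of $p$ and of the points strictly closer than $p$ to some vertex of $\Gamma$. Then $|X_\Gamma|\le C\mu$. For $x\in\Gamma\cap U_p$, all the points of $S(x)$ are strictly closer to $x$ than $p$, so they belong to $X_\Gamma$. Hence $|X_\Gamma|>\mu$, and $S(x)$ is also the set of the $\mu$ points of $X_\Gamma$ nearest to $x$.

Apply Proposition 3 to each pair $(\Gamma,X_\Gamma)$, and take the union of the resulting families. We obtain a family $\mathcal F_p$ such that
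$$|\mathcal F_p|\le\mu^Ne^{C\sqrt{\log2\mu}}\eta^{-C},\qquad\operatorname{vol}\{x\in U_p:S(x)\notin\mathcal F_p\}\le2\eta\operatorname{vol}H_p .$$
If $\operatorname{vol}H_p=0$, the empty family has these properties.

By Eq. 8, the expected number of points $p$ with $\theta\in U_p$ and $S(\theta)\notin\mathcal F_p$ is at most $4(N+1)\eta\mu$. By Markov's inequality, with probability at least $1-8(N+1)\eta$, the set $S(\theta)$ belongs to at least $\mu/2$ of the families $\mathcal F_p$. The number of sets which belong to that many families is at most
$$\frac2\mu\sum_p|\mathcal F_p|\le2\lambda\mu^{N-1}e^{C\sqrt{\log2\mu}}\eta^{-C}.$$
This proves the theorem for distinct points.

If some points coincide, perturb them to make them distinct. For a small enough perturbation, with probability at least $1-\eta$, the number of selected copies of each original point is unchanged. These numbers determine the original answer, so the bound carries over. ∎

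### A.3 Proof of Theorem 2

Draw $\theta$ uniformly in $[0,1]^N$ and fix the seed. All the estimates below are uniform in the seed.

Let $P_n$ be the set of optima which give the same first $n$ answers as $\theta$. It is convex, it has positive volume almost surely, and $\theta$ is uniform in it conditionally on these answers. Set
$$Y_n=\log\frac{\operatorname{vol}P_{n-1}}{\operatorname{vol}P_n}\ge0 .$$

Write the bound of Theorem 1 as $M\eta^{-c}$, with $M=\lambda\mu^{N-1}e^{c\sqrt{\log2\mu}}$ and $c$ depending only on $N$. Apply the theorem to $P_{n-1}$. The members of the family whose conditional probability is below $\eta^{c+1}/M$ have total conditional probability at most $\eta$. Hence, for all $0<\eta\le\frac12$,
$$\Pr\big(Y_n>\log M+(c+1)\log(1/\eta)\ \big|\ \text{first }n-1\text{ answers}\big)\le2\eta .$$
The conditional mean of $Y_n$ is therefore at most $u=\log M+C$, and its conditional variance is bounded independently of $n$. Chebyshev's inequality, applied to the martingale obtained by subtracting the conditional means, gives
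$$\Pr\big(\operatorname{vol}P_n<e^{-n(u+1)}\big)=O(1/n).$$

At most $e^{n(u+1)}$ sequences of $n$ answers have $\operatorname{vol}P_n\ge e^{-n(u+1)}$. Each produces one estimate, which is within $\epsilon$ of a set of optima of volume at most $(2\epsilon)^N$. Averaging over the seed, we get
$$\Pr(\|\hat x_n-\theta\|\le\epsilon)\le e^{n(u+1)}(2\epsilon)^N+O(1/n).$$

We may assume that $n_\epsilon$ is finite for all $\epsilon$, since otherwise $CR=0$. The left-hand side is also at most $2^{\lambda n}(2\epsilon)^N$, so $n_\epsilon\to\infty$ as $\epsilon\to0$. For small $\epsilon$ we thus have $e^{n_\epsilon(u+1)}(2\epsilon)^N\ge\frac14$. Therefore
$$CR\le\frac{u+1}N\le\Phi(\mu,\lambda)+C\sqrt{\log2\mu}.\qquad∎$$

### A.4 Proofs of Propositions 1 and 2

**Lemma 5.** *Consider offspring on a line parallel to $e_j$, with $j$-th coordinates $u^-<u\le w<w^+$. Assume that $u$ and $w$ are selected, and that $u^-$ and $w^+$ are not. Then*
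$$\Big|\theta_j-\frac{u+w}2\Big|\le\frac12\max(u-u^-,\,w^+-w).$$

*Proof.* Comparing $u$ with $w^+$ gives $\theta_j\le(u+w^+)/2$. Comparing $w$ with $u^-$ gives $\theta_j\ge(u^-+w)/2$. ∎

**Proof of Proposition 1.** Let $\delta=1/(4N)$. We show by induction that $\|\hat x_n-\theta\|_\infty\le\delta\sigma_n$. This holds for $n=0$. For the induction step, rescale so that $\hat x_n=0$ and $\sigma_n=1$. We then know that $\|\theta\|_\infty\le\delta$, and we must show that $\|\hat x_{n+1}-\theta\|_\infty\le4/\mu$.

Since $N\ge2$ and $m\ge\mu/(4N)$, we have
$$b^{2m}\le(1-2/\mu)^{-\mu/2}\le4,\qquad b^m-1\ge m(b-1)>2m/\mu\ge2\delta .\tag{9}$$

Consider two offspring at distances $t$ and $t'>t+2\delta$ from the origin. They lie on coordinate axes, and $t^2+2\delta t<t'^2-2\delta t'$, so the first one is strictly better. In particular, all the copies of $0$ are selected and no copy of $5e_1$ is. Exactly $2Nm$ points are thus selected on the $2N$ half-axes, an average of $m$ per half-axis.

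On each half-axis the fitness increases with $k$, so the selected points come first. Their number lies between $1$ and $2m-1$:

- If a half-axis had no selected point, another one would have at least $m+1$. A point at distance $b^{m+1}$ would be selected while a point at distance $b$ is not. This is impossible, since $b^{m+1}-b>2\delta$ by Eq. 9.
- If a half-axis had $2m$ selected points, another one would have at most $m-1$. This is impossible in the same way, since $b^{2m}-b^m>2\delta$.

Let $k_+$ and $k_-$ be the numbers of selected points on the two halves of axis $j$. The choice of $b$ gives $b+\dots+b^k=\frac\mu2(b^k-1)$. The $j$-th coordinate of the mean is therefore
$$\frac{b^{k_+}-b^{k_-}}2,$$
which is the midpoint of the two extreme selected points of this axis. Consecutive points of a half-axis are at distance $b^{k+1}-b^k=2b^{k+1}/\mu\le8/\mu$. By Lemma 5, the error in coordinate $j$ is at most $4/\mu$. ∎

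**Proof of Proposition 2.** It suffices to describe one iteration, with the current cube rescaled as convenient. Unused offspring are placed far enough away never to be selected. Let $c_1=N(2N+1)^N$.

*Case $\mu<c_1$.* Let $g=\lfloor(\lambda/\mu)^{1/N}\rfloor$, and rescale the cube to $[0,g]^N$. Put $\mu$ offspring at the center of each of its $g^N$ unit cubes. Any selected offspring is the center of a unit cube containing $\theta$, and $\log g\ge\Phi-C$.

*Case $\mu\ge c_1$.* Let $m=\lfloor\mu/c_1\rfloor$. Let $\Lambda$ be the set of points having $N-1$ integer coordinates and the remaining one in $\frac1m\mathbb Z$. Each half-open unit cube of the integer grid contains between $m$ and $Nm$ points of $\Lambda$.

A closed ball of radius $N$ meets at most $(2N+1)^N$ such cubes, so it contains at most $\mu$ points of $\Lambda$. Since $\mu<2c_1m$, there is an integer $R\ge N$, depending only on $N$, such that every ball of radius $R$ contains at least $\mu$ points of $\Lambda$. Set
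$$c_2=2R+4,\qquad g=\lfloor(\lambda/\mu)^{1/N}/c_2\rfloor .$$

If $g=0$, then $\Phi\le\log\mu+C$. We use Proposition 1, which applies because $\mu\ge c_1>16N$.

If $g\ge1$, rescale the cube to $[0,g]^N$. Take as offspring the points of $\Lambda$ in $[-R-1,g+R+1]^N$. Their number is at most $Nm(g+2R+3)^N\le\mu(c_2g)^N\le\lambda$.

All the offspring within distance $N$ of $\theta$ are selected, and they include an integer point. No offspring beyond distance $R$ is selected. Pick any selected integer point. On each of the $N$ axis-parallel lines through it, apply Lemma 5 to the two extreme selected offspring and their outer neighbours in $\Lambda$, which are offspring too. This gives every $\theta_j$ within $1/(2m)$. The side of the cube is divided by $gm$, and $\log(gm)\ge\Phi-C$. ∎

### A.5 Proof of the Corollary

Item 1 combines Theorem 2 and Proposition 2. Item 2 follows, since $\Phi=(\gamma+\frac{1-\gamma}N)\log\lambda+O(1)$.

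For item 3, Proposition 1 with $\mu=\lfloor\lambda/2\rfloor$ gives the lower bound $\log(\lambda/N)-O(1)$, with an absolute constant.

For the upper bound, fix $N_0$. If $N\le N_0$, Theorem 2 gives $(1+o(1))\log(\lambda/N)$. If $N>N_0$, we use the argument of [3]. Balls have VC-dimension $N+1$, so by Sauer's lemma at most $(e\lambda/(N+1))^{N+1}$ answers have positive probability at each iteration. Repeated points are handled by perturbation, as in A.2. Counting sequences of answers as in A.3 gives $CR\le(1+1/N_0)\log(e\lambda/N)$. Since $N_0$ is arbitrary, the claim follows. ∎
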